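# Minimum concave cost flows over a grid network with prescribed source–sink pairs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study concave cost flows over an uncapacitated grid network with $L$ echelons, $T$ periods, and forward and downward arcs, when the input prescribes how much each source sends to each sink. Each such order has a time window. For fixed $L$, we give a polynomial-time algorithm when the windows have bounded nesting depth. With unbounded depth, the problem is NP-hard for two echelons, where it has a fully polynomial approximation scheme. For three echelons it is strongly NP-hard, even with only setup and linear costs. We also compute a $(1+\varepsilon)$-approximation in time $2^{\mathrm{poly}(L,1/\varepsilon,\log T,\log\Lambda)}$, where $\Lambda$ is the total quantity divided by the smallest quantity. The dependence on $\Lambda$ cannot be removed unless NP has quasi-polynomial algorithms.

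## 1 Introduction

We consider concave cost flows over a grid network with prescribed pairs (PCFG). Write $[n]=\{1,\dots,n\}$. The grid has a node $v_{l,t}$ for each *echelon* $l\in[L]$ and *period* $t\in[T]$, where $T\ge2$. Its arc set $A$ consists of the *forward arcs* $(v_{l,t},v_{l,t+1})$ and the *downward arcs* $(v_{l,t},v_{l+1,t})$. There are no capacities. Arc $a$ has a concave cost $c_a:[0,\infty)\to[0,\infty)$, which is necessarily nondecreasing and is given by a value oracle. Running times count arithmetic operations and oracle queries.

The input also lists $n$ *orders*. Order $r$ asks for a quantity $\lambda_r>0$ to be sent from $v_{o_r,i_r}$ to $v_{e_r,j_r}$, where $o_r\le e_r$ and $i_r\le j_r$. Its *type* is $(o_r,e_r)$ and its *window* is $[i_r,j_r]$. Orders with the same endpoints are merged. If $\mathcal P_r$ is the set of directed paths joining the endpoints of $r$, then PCFG is the problem

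$$
\begin{array}{lll}
\text{minimize} & \sum_{a\in A}c_a\Big(\sum_r\sum_{P\in\mathcal P_r:\,a\in P}x_{r,P}\Big)\\
\text{s.t.} & \sum_{P\in\mathcal P_r}x_{r,P}=\lambda_r, & \forall r\in[n],\\
& x\ge 0.
\end{array}\tag{1}
$$

By concavity, the optimum OPT is attained at a vertex, that is, by a *routing* that gives each order a single path. The *nesting depth* $k$ is the largest number of orders of one type whose windows satisfy $i_1<\dots<i_k\le j_k<\dots<j_1$. The *spread* is $\Lambda=\sum_r\lambda_r/\min_r\lambda_r$.

If any source may serve any sink, we obtain the problem CFG of He, Ahmed and Nemhauser [9], which contains multi-echelon lot-sizing [18, 19]. CFG is polynomially solvable when all sources and sinks are on the boundary of the grid [7], or when $L$ is fixed and the sources share an echelon [1, 9]. With sources and sinks at arbitrary echelons, it is NP-hard for $L=3$ [1].

For $L=2$, PCFG is lot-sizing with customer-specific production time windows [6]. Wolsey [17] studied non-nested windows, which are equivalent to inventory bounds [16]. Hwang [10] solved the case of arbitrary windows in polynomial time, for concave production costs and linear holding costs. For larger $L$, PCFG is a buy-at-bulk problem on a planar digraph, and the best guarantee we know is the polylogarithmic ratio of Chekuri and Jain [5]. Among related undirected problems, Steiner forest is NP-hard at treewidth three [4, 8] and has an approximation scheme for bounded treewidth [4]. Finding a minimum pairwise distance preserver is NP-hard on grids of unbounded height and on graphs with a vertex cover of size three [14]. These hardness results do not cover a grid with a fixed number of rows.

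Our question comes from the proof in [9]. That proof decomposes a flow into source–sink quantities and chooses the decomposition in which earlier supply serves earlier demand, so that the nesting depth is one. What remains of the tractability if the decomposition is part of the input? This is the situation whenever goods are tied to particular customers. We prove the following.

1. For fixed $L$ and $k$, PCFG is polynomially solvable, with sources and sinks at arbitrary echelons.
2. PCFG can be approximated within $1+\varepsilon$ in time $2^{\mathrm{poly}(L,1/\varepsilon,\log T,\log\Lambda)}$. Even for $L=3$, the term $\log\Lambda$ cannot be dropped unless NP has quasi-polynomial algorithms.
3. For $L=3$, PCFG is strongly NP-hard with unit quantities, no holding costs, and setup-plus-linear costs on downward arcs. Under the Exponential Time Hypothesis (ETH), this case has no $2^{o(T/\log^2T)}$-time algorithm.
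4. For $L=2$ and general concave costs, PCFG has a fully polynomial approximation scheme. It is NP-hard even when the windows form a single nested chain.

Prescribing the pairs can therefore change the complexity in either direction. With bounded depth, it removes the hardness caused by sources at several echelons. With unbounded depth, it makes the problem hard although all sources and sinks are on the boundary. In particular, unless P = NP, Hwang's result extends neither to one more echelon nor to concave holding costs.

The first two results use one dynamic program (DP), which sweeps the periods as in [9]. Its states record the echelon of each order, and we show that states with short descriptions suffice. For the third result, we show that the two layers of downward arcs can simulate two stacks, and that these stacks can wire up an arbitrary graph of maximum degree three.

Section 2 proves the first three results, Section 3 treats two echelons, and Section 4 lists open problems. The longer proofs are in the appendices.

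## 2 PCFG with multiple echelons

The DP has the following elements.

1. **Stages.** For $t=0,\dots,T$, *cut* $t$ separates period $t$ from period $t+1$. Order $r$ is *live* at cut $t$ if $i_r\le t<j_r$.
2. **States.** A state $\boldsymbol s^t$ gives each live order $r$ the echelon $\boldsymbol s^t(r)\in\{o_r,\dots,e_r\}$ at which it crosses the cut.
3. **Transitions.** An order with $i_r\le t\le j_r$ enters period $t$ at echelon $\boldsymbol s^{t-1}(r)$, or at $o_r$ if $i_r=t$. It leaves at echelon $\boldsymbol s^t(r)$, or at $e_r$ if $j_r=t$. The transition is allowed if no order moves upward.
4. **Costs.** The two states determine the flows on the downward arcs of period $t$ and the forward arcs of cut $t$. The transition pays for these arcs.

Routings correspond to sequences of allowed transitions. Given a list of at most $S$ states for each cut, we can thus find a cheapest routing that uses only listed states in time $O(nLTS^2)$.

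### 2.1 Polynomially solvable cases

Let $w$ be the sum of $e-o$ over the types $(o,e)$ that occur. Then $w\le(L^3-L)/6$, and $w=L-1$ if all orders have type $(1,L)$.

**Theorem 1.** *PCFG can be solved in time $O(nLT(n+1)^{2kw})$, which is polynomial for fixed $L$ and $k$.*

*Proof.* For orders of the same type, write $r\preceq r'$ if $i_r\le i_{r'}$ and $j_r\le j_{r'}$. The windows of an antichain are strictly nested, so an antichain has at most $k$ elements.

Take the routing of Proposition 1 below. Fix a cut $t$, a type $(o,e)$ and an echelon $l$ with $o<l\le e$. Among the live orders of this type, those with $\boldsymbol s^t(r)\ge l$ form a down-set. It is determined by its maximal elements, of which there are at most $k$. The state is determined by $w$ such sets, so it suffices to list $(n+1)^{kw}$ states per cut. □

**Proposition 1.** *Some optimal routing satisfies $\boldsymbol s^t(r)\ge\boldsymbol s^t(r')$ whenever $r\preceq r'$ and both orders are live at cut $t$.*

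We need two tools, which also serve in Section 2.2. The first is the usual linearization of a concave objective at an optimum.

**Proposition 2.** *Let $Z>\mathrm{OPT}$ and $U=Z/\min_r\lambda_r$. There are arc lengths $\ell_a\in[0,3U]$ with the following properties, where $d_r$ is the least length of a path in $\mathcal P_r$.*

1. *$\sum_r\lambda_rd_r\le\mathrm{OPT}$, and hence $d_r\le U$ for every $r$.*
2. *A routing whose paths $P_r$ all have length less than $3U$ costs at most $\mathrm{OPT}+\sum_r\lambda_r(\ell(P_r)-d_r)$.*

*Proof.* Take an optimal routing, with paths $P_r^*$ and arc flows $x_a^*$. If $x_a^*=0$, put $\ell_a=3U$. Otherwise let $\ell_a\ge0$ be a supergradient of $c_a$ at $x_a^*$. Since $c_a(0)\ge0$, we have $\ell_ax_a^*\le c_a(x_a^*)$. Summing gives $\sum_r\lambda_r\ell(P_r^*)\le\mathrm{OPT}$. This proves statement 1 and shows that used arcs have length at most $U$.

A routing as in statement 2 avoids the arcs with $x_a^*=0$. If its arc flows are $x_a$, its cost is at most
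$$\mathrm{OPT}+\sum_a\ell_a(x_a-x_a^*)=\mathrm{OPT}+\sum_r\lambda_r\big(\ell(P_r)-\ell(P_r^*)\big),$$
and $\ell(P_r^*)\ge d_r$. □

Give the arcs distinct powers of two as secondary weights. Call a path *canonical* if it is $\ell$-shortest between its ends and, subject to this, has the least secondary weight. Canonical paths are unique, and their subpaths are canonical. Write $\operatorname{dist}$ for $\ell$-distance.

The second tool is uncrossing. Statement 1 below is the counterpart of [9, Proposition 5], and statement 2 is the Monge property of grid distances (see [3]).

**Proposition 3.**

1. *Let $P$ be the canonical path from $v_{o,i}$ to $v_{e,j}$ and $P'$ the one from $v_{o,i'}$ to $v_{e,j'}$, where $i\le i'\le t<j\le j'$. The echelon at which $P$ crosses cut $t$ is at least that of $P'$.*
2. *Let $o\le l<l'\le e$. Then $\operatorname{dist}(v_{o,i},v_{l,t})-\operatorname{dist}(v_{o,i},v_{l',t})$ is monotone in $i\le t$, and $\operatorname{dist}(v_{l,t},v_{e,j})-\operatorname{dist}(v_{l',t},v_{e,j})$ is monotone in $j\ge t$.*

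The proof is in Appendix A.

*Proof of Proposition 1.* Route every order on its canonical path. This is optimal by Proposition 2, and it has the required property by statement 1 of Proposition 3. □

### 2.2 An approximation scheme

We now allow any nesting depth.

**Theorem 2.** *For $0<\varepsilon\le1$, a routing of cost at most $(1+\varepsilon)\mathrm{OPT}$ can be found in time $(LT)^{O(K)}$, where*
$$K=O\Big(L^7\varepsilon^{-2}\,\log T\,\log^2\frac{(L+T)\Lambda}{\varepsilon}\Big).\tag{2}$$
*This is quasi-polynomial whenever $L$, $1/\varepsilon$ and $\log\Lambda$ are polylogarithmic in $T$.*

Regard order $r$ as the point $(i_r,j_r)\in[T]^2$. Call a state *$K$-simple* if it is described by at most $K$ axis-parallel rectangles, each labelled with a type and an echelon, in the following way. Every live order lies in exactly one rectangle of its own type, and it is given the echelon of that rectangle.

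*Proof of Theorem 2.* Enumerate the at most $(L^3T^4+1)^K$ descriptions at each cut, discard those that do not define a state, and run the DP. Since $n\le L^2T^2$, the time is as claimed. The guarantee follows from Proposition 4. □

**Proposition 4.** *There is a number $K$ satisfying (2), computable from $L,T,\Lambda$ and $\varepsilon$, such that some routing of cost at most $(1+\varepsilon)\mathrm{OPT}$ has only $K$-simple states.*

The proof is in Appendix B. Each order makes one approximate decision, at one cut, and otherwise follows canonical paths, so errors do not accumulate. Crossing a separator at an approximately best node is an idea familiar from planar distance oracles [15].

### 2.3 NP-hard cases

Call an instance *basic* if:

- $L=3$ and all orders have type $(1,3)$;
- forward arcs cost nothing;
- each downward arc charges a unit price, plus a setup cost of $0$ or $1$ if it is used.

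Basic instances can be solved in time $4^T\mathrm{poly}(T)$ by enumerating the setups.

**Theorem 3.**

1. *PCFG is NP-hard on basic instances with unit quantities and integer prices of size $O(T)$. Under ETH, these instances cannot be solved in time $2^{o(T/\log^2T)}$.*
2. *For some constant $c>0$, it is NP-hard to approximate PCFG within $1+c/\log^2T$ on basic instances whose quantities and prices are rationals with $O(T)$ bits.*

Taking $\varepsilon=c/\log^2T$ shows that a version of Theorem 2 without $\Lambda$ would give quasi-polynomial algorithms for NP.

*Proof.* Let $G$ be a graph with $\nu$ vertices, maximum degree at most three and no isolated vertex. Its vertex cover number satisfies $\operatorname{vc}(G)\ge\nu/4$. We use two known facts about such graphs. For some $\gamma>0$, approximating $\operatorname{vc}(G)$ within $1+\gamma$ is NP-hard [2]. Under ETH, $\operatorname{vc}(G)$ cannot be computed in time $2^{o(\nu)}$ [11, 12].

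Part 1 follows from the first instance of Proposition 5 below, since $T/\log^2T=O(\nu)$. In the second instance, $\mathrm{OPT}=O(T)=O(\operatorname{vc}(G)\log^2T)$. If $\mathrm{OPT}\le V\le(1+c/\log^2T)\mathrm{OPT}$ and $c$ is small enough, then $\operatorname{vc}(G)\le V-C\le(1+\gamma)\operatorname{vc}(G)$. This proves part 2. □

**Proposition 5.** *From $G$ one can construct in polynomial time two basic instances with $\nu\le T=O(\nu\log^2\nu)$, and for each a number $C$ such that $\mathrm{OPT}=\operatorname{vc}(G)+C$. The first has unit quantities and integer prices of size $O(T)$. The second has data with $O(T)$ bits, and $C=O(T)$.*

The proof is in Appendix C.

## 3 PCFG with two echelons

Let $L=2$. Orders of types $(1,1)$ and $(2,2)$ have forced paths, and we absorb their flows by shifting the arguments of the costs. So we may assume that all orders have type $(1,2)$. A routing then chooses for each order a period of its window in which it *ships*, that is, takes the downward arc.

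**Theorem 4.** *Let $L=2$.*

1. *PCFG is NP-hard even if the windows form one strictly nested chain, downward arcs have setup-plus-linear costs, and forward arcs have concave costs with at most two linear pieces.*
2. *For $0<\varepsilon\le1$, a $(1+\varepsilon)$-approximation can be found in time polynomial in $T$, $1/\varepsilon$ and $\log\Lambda$.*

*Proof.* **Part 1.** Take a partition instance $y_1,\dots,y_m$ of positive integers with sum $B$. Put $M=2B+1$ and $T=4m$. For each $h\in[m]$ introduce the following.

- A *large order* has quantity $M$ and window $[2h-1,\,4m+2-2h]$. A *small order* has quantity $y_h$ and window $[2h,\,4m+1-2h]$.
- Shipping in period $2h-1$ or $2h$ has unit price $2hM$. The setup costs are $1$ and $1+y_h(M+B+y_h)$, respectively.
- Shipping in period $4m+1-2h$ or $4m+2-2h$ has unit price $(2h+1)M$ and no setup cost.
- The arc $(v_{2,2h-1},v_{2,2h})$ has cost $2y_h\min\{x,(h-1)M+B\}$.

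All other forward arcs cost nothing.

Consider an optimal routing. Moving an order of quantity $q$ changes the forward costs by at most $2Bq<Mq$. Hence every order ships at the lowest unit price among the periods of its window that are used or have no setup cost. In particular, orders with index less than $h$ do not ship in periods $2h-1$ and $2h$. Orders with larger index cannot.

If neither of these two periods were used, moving large order $h$ to period $2h-1$ would save at least $(M-2B)M-1>0$. If both were used, that order would be alone in period $2h-1$. Moving it to period $2h$ would then save a setup and raise no other cost. So exactly one of the two periods is used.

Put $z_h=1$ if it is period $2h$, and $z_h=0$ otherwise. Small order $h$ ships in period $2h$ if $z_h=1$, and in period $4m+1-2h$ otherwise. Conversely, every $z\in\{0,1\}^m$ defines such a routing.

The arc $(v_{2,2h-1},v_{2,2h})$ carries $(h-z_h)M+\sum_{g<h}y_gz_g$, so it costs
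$$2y_h\Big[(h-1)M+z_h\sum_{g<h}y_gz_g+(1-z_h)B\Big].$$
With $Y=\sum_hy_hz_h$, the cost of $z$ minus the cost of the zero vector is
$$\sum_hy_hz_h\Big[(M+B+y_h)-M-2B+2\sum_{g<h}y_gz_g\Big]=Y^2-BY.$$
Its minimum is $-B^2/4$ exactly when the partition instance has a solution.

**Part 2.** Write $\lambda[\cdot]$ for the total quantity of the orders whose windows $[i,j]$ satisfy a condition. For $0\le a<b\le T+1$, define $F(a,b,u,v)$ as follows. If $b=a+1$, it is the cost of flows $u$ and $v$ on the upper and lower arcs of cut $a$, or zero if $a\in\{0,T\}$. Otherwise, with $c_t$ the cost of the downward arc in period $t$,
$$
\begin{aligned}
F(a,b,u,v)=\min_{a<t<b}\Big\{\,&c_t\big(\lambda[a<i\le t\le j<b]\big)+F\big(a,t,\,u,\,v+\lambda[i\le a,\ t\le j<b]\big)\\
&+F\big(t,b,\,u+\lambda[a<i\le t,\ j\ge b],\,v\big)\Big\}.
\end{aligned}
$$

A recursion tree for $F(0,T+1,0,0)$ defines a routing: going down the tree, ship each order in the first chosen period that lies in its window. By induction from the root, two facts hold at a node $(a,b,u,v)$:

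- Every order whose window contains $a$ or $b$ ships outside $\{a+1,\dots,b-1\}$.
- Among the orders with $i\le a$ and $j\ge b$, quantity $u$ ships in periods at least $b$, and quantity $v$ ships in periods at most $a$.

So the value of the tree is the cost of its routing.

The comparison of two shipping periods by length and secondary weight is the same for all orders that can use both. Thus the canonical routing ships each order in the best period of its window under one ranking of the periods. Always choosing the best $t$ yields this routing, so $F(0,T+1,0,0)=\mathrm{OPT}$.

After each addition, round a positive $u$ or $v$ up to $\min_r\lambda_r$ times a power of $1+\varepsilon/(2T)$. The recursion has depth at most $T$, so flows are overestimated by a factor of at most $1+\varepsilon$. Each argument takes $O(T\varepsilon^{-1}\log(2\Lambda))$ values. Since $c_a(x)\le c_a(\beta x)\le\beta c_a(x)$ for $\beta\ge1$, the rounded recursion gives the required scheme. □

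Theorems 1 and 4 give a dichotomy for two echelons and concave costs. Consider any class of window families that is closed under deleting windows and under order-preserving renumbering of their endpoints. If its nesting depth is bounded, PCFG on the class is polynomially solvable. Otherwise the class contains the chains used in part 1, and the problem is NP-hard.

## 4 Conclusion and future work

For a fixed number of echelons, prescribed pairs leave the problem polynomially solvable as long as the nesting depth is bounded. Without that bound, the problem is weakly NP-hard for two echelons and strongly NP-hard for three.

Several questions remain. We do not know whether Theorem 2 can be made polynomial for fixed $L$ and $\varepsilon$ and polynomially bounded spread. For unbounded spread, Theorem 3 does not exclude an approximation scheme for each fixed $\varepsilon$. We have also not treated backward arcs, capacities, or the exact complexity for fixed depth and unbounded $L$.

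## A Proof of Proposition 3

In each period that it visits, a path occupies an interval of echelons. The last echelon of one interval is the first of the next. Hence, if two paths are disjoint throughout a range of periods that both visit, the same path is the upper one in all of these periods.

1. Suppose $P$ crosses cut $t$ above $P'$. If the paths are disjoint in period $t$, then $P$ is the upper one there. If they are disjoint in period $i'$, then $P'$ is the upper one there, because it contains $v_{o,i'}$. So they meet in one of the periods $i',\dots,t$. Likewise, since $P$ contains $v_{e,j}$, they meet in one of the periods $t+1,\dots,j$. Between the two meeting nodes we have two different canonical paths, a contradiction.

2. Let $i<i'\le t$. Take shortest paths from $v_{o,i}$ to $v_{l,t}$ and from $v_{o,i'}$ to $v_{l',t}$. If they were disjoint, the second would be the upper one in period $i'$ and the lower one in period $t$. So they meet, and exchanging their final parts gives
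$$\operatorname{dist}(v_{o,i},v_{l',t})+\operatorname{dist}(v_{o,i'},v_{l,t})\le\operatorname{dist}(v_{o,i},v_{l,t})+\operatorname{dist}(v_{o,i'},v_{l',t}).$$
This is the first claim. The second follows by reversing all arcs and rotating the grid by a half turn. □

## B Proof of Proposition 4

Fix $Z>\mathrm{OPT}$ and take $U$, $\ell$ and $d_r$ from Proposition 2. We construct a routing with $K$-simple states and cost at most $\mathrm{OPT}+\varepsilon Z$, where $K$ does not depend on $Z$. This suffices because there are finitely many routings.

Put $\eta=\varepsilon/12$ and $\delta=\eta U/\Lambda$. Partition the real line into *classes*: the interval $[-\delta,\delta]$, the intervals $(\delta(1+\eta)^h,\delta(1+\eta)^{h+1}]$ for $h\ge0$, and their negatives. Two numbers $x,x'$ in one class satisfy
$$x-x'\le\eta|x|+2\delta.\tag{3}$$
Every path has length at most $3U(L+T)$. So differences of path lengths lie in $N=O(\eta^{-1}\log((L+T)\Lambda/\eta))$ classes.

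**Pivots.** An order with $i_r=j_r$ has only one path and is never live. For any other order, its *pivot* is the unique integer in $[i_r,j_r-1]$ divisible by the highest power of two.

If $\tau$ is an odd multiple of $2^h$, the orders with pivot $\tau$ are those in the rectangle $\tau-2^h<i\le\tau<j\le\tau+2^h$. They can be live at cut $t$ only if $|t-\tau|<2^h$, which holds for at most one $\tau$ for each $h$. So the orders live at a cut have at most $1+\log_2T$ different pivots.

**The routing.** Fix a type $(o,e)$ and a pivot $\tau$. For $o\le l\le e$ and $i\le\tau<j$, put
$$f_l(i)=\operatorname{dist}(v_{o,i},v_{l,\tau})+\ell_{(v_{l,\tau},v_{l,\tau+1})},\qquad g_l(j)=\operatorname{dist}(v_{l,\tau+1},v_{e,j}).$$
By Proposition 3, each difference $f_l-f_{l'}$ is monotone. Hence the range of $i$ splits into at most $L^2N$ intervals, on each of which every such difference stays in one class. Split the range of $j$ in the same way, using the differences $g_l-g_{l'}$.

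For each product $I\times J$ of these intervals, choose a point $(i_0,j_0)\in I\times J$ and an echelon $l_0$ minimizing $f_l(i_0)+g_l(j_0)$. Consider the orders of this type and pivot that lie in $I\times J$. Route each along the canonical path to $v_{l_0,\tau}$, then the forward arc, then the canonical path to its sink.

**Its cost.** Take such an order, with window $[i,j]$. Let $d'=f_{l_0}(i)+g_{l_0}(j)$ be the length of its path, and choose $l$ with $d_r=f_l(i)+g_l(j)$. Put $D=f_{l_0}-f_l$ and $E=g_{l_0}-g_l$. Then $D(i_0)+E(j_0)\le0$. By (3) and the nonnegativity of lengths,
$$d'-d_r=D(i)+E(j)\le\eta\big(|D(i)|+|E(j)|\big)+4\delta\le\eta(d'+d_r)+4\delta.$$
Since $\eta\le1/2$, this gives $d'-d_r\le4\eta d_r+8\delta$. In particular $d'\le(1+12\eta)U<3U$. By Proposition 2, the routing costs at most
$$\mathrm{OPT}+4\eta\sum_r\lambda_rd_r+8\delta\sum_r\lambda_r\le\mathrm{OPT}+12\eta Z=\mathrm{OPT}+\varepsilon Z.$$

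**Its states.** Fix a cut $t$. The live orders with a given type, pivot $\tau$ and product $I\times J$ are the orders of that type in one rectangle. There are three cases.

- If $t=\tau$, they all cross at echelon $l_0$.
- If $t<\tau$, they follow canonical paths to a common node. By Proposition 3, their echelon is a monotone function of $i$ alone.
- If $t>\tau$, their echelon is likewise a monotone function of $j$ alone.

In each case the rectangle splits into at most $L$ rectangles of constant echelon. Thus the state is $K$-simple for $K=\lceil1+\log_2T\rceil\cdot L^2\cdot(L^2N)^2\cdot L$, which satisfies (2). □

## C Proof of Proposition 5

We describe an instance by a list of *items*, one per period. An item is one of the two downward arcs of its period. It is *upper* if it joins echelons 1 and 2, and *lower* if it joins echelons 2 and 3. It has a unit price $\pi(\cdot)$, and it is *optional* (setup cost 1) or *free* (setup cost 0). The other downward arc of the period has no setup cost and a prohibitive price, fixed in Step 4. We ignore it until then.

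A *route* for an order is an upper item and a later lower item in its window. The price of the route is the sum of their prices. A solution opens some optional items, free items being always open, and each order takes its cheapest open route.

### Step 1: two stacks

We generate the list by moving *tokens* through an upper stack and a lower stack, both initially empty. Tokens are numbered in order of creation. Token $s$ has size $2\theta_s$, where $\theta_s=1$ in the first instance and $\theta_s=3^s$ in the second. The *height* of a stack is the total size of its tokens. There are four operations.

- **Write.** Push a new token $s$ on the upper stack. Append an optional upper item $w_s$, priced at $\theta_s$ plus the height of that stack before the push.
- **Read.** Pop a token $s$ from the lower stack. Append an optional lower item $\bar w_s$, priced at $\theta_s$ plus the height of that stack after the pop.
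- **Transfer.** Move a top segment of the upper stack onto the lower stack, keeping its order. This is allowed only if all tokens already in the lower stack are older than all tokens moved. Append a free lower item, priced at the height of the lower stack before the move. Then append a free upper item, priced at the height of the upper stack after the move.
- **Auxiliary item.** Append any item whose price is at least the total size of the tokens created so far.

These rules imply the following.

$(*)$ *If token $s$ is in the upper stack both before and after an operation, any upper item appended by that operation has price at least the total size of $s$ and the tokens below it. The same holds for the lower stack and lower items.*

Every token will eventually be read. For each token $s$, create an order whose window runs from $w_s$ to $\bar w_s$.

**Claim 1.** *The least route price $d$ for this order is at most $\theta_s+\sum_{s'<s}2\theta_{s'}$. If $w_s$ or $\bar w_s$ is open, the order pays $d$ per unit. Otherwise it pays at least $d+\theta_s$.*

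*Proof.* Let $\sigma$ and $\rho$ be the lower and upper items of the transfer that moves $s$. Put $x=\pi(\rho)$ and $y=\pi(\sigma)$, and let $z$ be the total size of the moved tokens below $s$. Then
$$\pi(w_s)=x+z+\theta_s,\qquad\pi(\bar w_s)=y+z+\theta_s.$$
So the routes $(w_s,\sigma)$ and $(\rho,\bar w_s)$ both have price $d=x+y+z+\theta_s$. The numbers $x,y,z$ are the sizes of disjoint sets of older tokens, which gives the bound on $d$.

We apply $(*)$ four times.

(a) Upper items strictly between $w_s$ and $\rho$ have price at least $\pi(w_s)+\theta_s$, because $s$ is then in the upper stack.

(b) Lower items strictly between $\rho$ and $\bar w_s$ have price at least $\pi(\bar w_s)+\theta_s$, because $s$ is then in the lower stack.

(c) Lower items between $w_s$ and $\sigma$ have price at least $y$. If $y>0$, let $s'$ be the top token of the lower stack before the transfer. It is older than $s$. Had it been in the upper stack when $s$ was written, it could not have left that stack before $s$. So it was in the lower stack throughout.

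(d) Upper items between $\rho$ and $\bar w_s$ have price at least $x$. Indeed, the tokens left in the upper stack are older than $s$, so they cannot be transferred until $s$ is read.

By (b) and (c), all lower items in the window have price at least $y$. By (a), a route whose upper item precedes $\rho$ therefore has price at least $d$, and at least $d+\theta_s$ unless it uses $w_s$. By (b) and (d), any other route has price at least $d$, and at least $d+\theta_s$ unless it uses $\bar w_s$. □

### Step 2: local gadgets

A *comb* of length $m\le5$ is a consecutive list of items
$$\alpha_1,p_1,q_1,\ \alpha_2,p_2,q_2,\ \dots,\ \alpha_m,p_m,q_m,\ p_{m+1}.$$
The $\alpha_h$ and $q_h$ are upper, and the $p_h$ are lower. The items $p_1,\dots,p_m$ are optional, while $p_{m+1}$ and the $\alpha_h$ are free. Let $H$ be the total size of the tokens created up to the end of the comb. The items $p_1$ and $q_h$ will have prices at most $H$, and we set
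$$\pi(\alpha_h)=\pi(q_h)+2H,\qquad\pi(p_{h+1})=\pi(p_h)+2H.$$
For each $h\in[m]$, create an order whose window runs from $\alpha_h$ to $p_{h+1}$.

**Claim 2.** *The least route price $d$ for this order is at most $12H$. If $p_h$ is open, or both $q_h$ and $p_{h+1}$ are open, the order pays $d$ per unit. Otherwise it pays at least $d+H$.*

*Proof.* The routes $(\alpha_h,p_h)$ and $(q_h,p_{h+1})$ both have price $d=\pi(p_h)+\pi(q_h)+2H\le(2h+2)H$. The route $(\alpha_h,p_{h+1})$ has price $d+2H$. The only other route exists when $h<m$. It is $(\alpha_{h+1},p_{h+1})$, of price $d+2H+\pi(q_{h+1})-\pi(q_h)\ge d+H$. □

Reversing a list and exchanging upper with lower items preserves its routes. So Claim 2 also holds for such a *mirrored* comb, with mirrored windows. We use three gadgets.

- A **vertex gadget**, for a vertex of degree $\Delta\le3$, is a comb of length $2\Delta-1$ with $\pi(p_1)=H$. The $q_h$ with odd $h$ are writes. Those with even $h$ are free items of price $H$.
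- A **relay** is a comb of length 1 in which $p_1$ is a read and $q_1$ is a write.
- An **edge gadget** is a mirrored comb of length 2 with $\pi(p_1)=H$, in which $q_1$ and $q_2$ are reads.

Reads and writes have price at most $H$, as required. All other items of a gadget have price at least $H$, so they are legal auxiliary items.

### Step 3: wiring the graph

Begin with one vertex gadget for each vertex of $G$, and label its tokens with the edges at that vertex. The upper stack now holds $Q\le3\nu$ tokens, two for each edge. A relay gives the token it writes the label of the token it reads. We rearrange the labels so that equal ones become adjacent.

To *flip* a top segment of the upper stack, transfer it and apply one relay for each of its tokens. This reverses the labels of the segment and restores the lower stack.

A *round* starts with the lower stack empty and the upper stack divided into consecutive blocks, some of them marked. It has three phases.

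1. Transfer the whole upper stack.
2. Relay the tokens block by block, flipping each marked block as soon as it has been relayed. The flip is allowed because the new tokens are younger than all tokens in the lower stack.
3. Flip the whole upper stack. The lower stack is empty when this starts.

The order of the blocks is reversed twice, each unmarked block twice, and each marked block three times. So a round reverses any chosen family of disjoint blocks, using $O(Q)$ items.

Every permutation can be achieved in $O(\log^2Q)$ rounds, by the method of Pinter and Skiena [13]. Two adjacent sorted binary strings $0^a1^b$ and $0^c1^d$ are merged by reversing $1^b0^c$. So $\lceil\log_2Q\rceil$ rounds sort a binary string. Use this to separate the tokens destined for the two halves of the stack, and recurse on both halves simultaneously.

Once equal labels are adjacent, transfer the whole upper stack and append one edge gadget for each pair. The list has length $T$ with $\nu\le T=O(\nu\log^2\nu)$.

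### Step 4: the optimal value

In the first instance, all quantities are 1. In the second, the order of token $s$ has quantity $1/\theta_s$, and the orders of a comb have quantity $1/H$. Set the prohibitive price to 13 times the total size of all tokens. Claims 1 and 2 then remain true when the prohibitive arcs may be used. In both instances, an order that misses its least price pays at least 1 more in total.

Let $C_0$ be the sum, over all orders, of quantity times least price. There are at most $T$ orders. In the second instance each contributes at most 12, because $\sum_{s'<s}2\cdot3^{s'}<3^s$. So $C_0\le12T$ there. The bounds on the size of the data follow from the choice of $\theta_s$.

Define a graph $\Gamma$ on the optional items. The order of token $s$ contributes the edge $w_s\bar w_s$. Order $h$ of a comb contributes those of the edges $p_hq_h$ and $p_hp_{h+1}$ whose ends are both optional.

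By the two claims, an order gets its least price exactly when the open items cover its edges. Moreover, a single item, $w_s$ or $p_h$, covers all edges of an order. A solution with $b$ open optional items and $u$ orders that miss their least price costs at least $C_0+b+u$, and it yields a vertex cover of size at most $b+u$. Conversely, opening a vertex cover gives every order its least price. Hence
$$\mathrm{OPT}=C_0+\operatorname{vc}(\Gamma).$$

In $\Gamma$, a vertex of $G$ of degree $\Delta$ has become the path $p_1\cdots p_{2\Delta-1}$, with its edges attached at the odd positions. Each edge of $G$ has become a path of odd length. Indeed, on each side it has one edge from the vertex gadget, one from the first token, and two more for each relay, and the edge gadget adds three.

So $\Gamma$ arises from $G$ by repeating one operation: replace a vertex $v$ by a path $v'xv''$, and distribute the edges at $v$ between $v'$ and $v''$. Subdividing an edge twice is the case in which $v''$ receives only that edge.

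Each operation raises the vertex cover number by exactly one. An old cover extends by replacing $v$ with $v'$ and $v''$ if it contains $v$, and by adding $x$ otherwise. Conversely, if a new cover contains at least two of the three vertices, we replace them by $v$. Otherwise it contains $x$ and all old neighbours of $v$, and we delete $x$.

Each operation adds two vertices. Therefore $\mathrm{OPT}=\operatorname{vc}(G)+C$ with $C=C_0+(|V(\Gamma)|-\nu)/2$, and $C=O(T)$ in the second instance. □
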